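# Optimal weak-noise closures for networks of spiking neurons: global, local and small-world couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many deterministic equations are needed to reproduce the mean response of $N$ noisy FitzHugh–Nagumo (FN) neurons with sigmoid couplings on a given undirected graph. The neurons start from a common state and receive a common spike train. A closure is any system of ordinary differential equations driven by this input. It has order $n$ if its error is $o(\beta^{2n})$ as the noise intensity $\beta\to0$, uniformly over spike trains on a fixed time interval.

For $n=1$ we find the exact minimum number of equations for every graph. It is 8 for global couplings, $3n_A+2$ for a regular graph with $n_A$ distinct eigenvalues, and $N(2N+3)$ for almost all graphs. On a connected graph, 13 equations, the number in Hasegawa's small-world theory, can reach first order if and only if the graph is complete or strongly regular.

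At every order, truncation of the cumulant hierarchy, reduced by symmetry, is optimal for complete graphs and for almost all graphs. A regular ring needs $O(N^n)$ equations. An independent-edge small-world network with fixed mean degree and any fixed rewiring probability $p>0$ needs $N^{n+1-o(1)}$, with probability tending to one.

## I. INTRODUCTION

The activity of a neuron network is usually studied through a few averages, such as the mean voltage and its fluctuations. The equations for these averages do not close, because each moment is driven by higher ones. A moment closure replaces this hierarchy by finitely many deterministic differential equations (DEs) [1]. Its usefulness depends on how few equations it needs.

For $N$ FN neurons, the moment method of Rodriguez and Tuckwell [2] keeps all means and covariances, which gives $N(2N+3)$ DEs. Hasegawa's dynamical mean-field approximation (DMA) reduces this number to 8 for global couplings [3]. He then extended the DMA to rings and to small-world (SW) networks [4,5]. By distinguishing on-site correlations, coupled pairs and uncoupled pairs, he obtained 13 DEs for any $N$. These theories all rest on an expansion for weak noise. They leave open which networks admit such a reduction without loss of accuracy in that expansion, and whether better variables could reduce the count further.

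Earlier work addresses related questions. The order of accuracy of cumulant truncation is understood [6,7]. Exact reductions are obtained from graph automorphisms [8], from equitable partitions [9], and from algorithms that find the best reduction within a class of linear aggregations [10]. For epidemic models there are exactness criteria for a prescribed closure [11] and closures adapted to local topology [12]. These results do not bound the size of an arbitrary nonlinear closure. Realization theory [13] characterizes the minimal dimension of a smooth system that reproduces an input–output map exactly. A closure, however, is only asymptotically accurate, and its variables may depend singularly on the noise intensity. We know of no earlier determination of the minimal size of a closure for a noisy nonlinear network.

In this paper we determine this size for every graph at first order in the noise variance. We also determine it at all orders for complete graphs and for almost all graphs, and we find its growth exponent for SW networks. The main work is in the lower bounds. They rest on a single space of polynomials, which describes both cumulants that the common input can steer and quantities that can later be read from the mean voltage.

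Section II defines the model and proves the general theorems. Section III applies them to regular and SW couplings, and Sec. IV discusses their scope. The technical proofs are in Appendices A–D.

## II. NETWORKS OF FN NEURONS AND THEIR CLOSURES

### A. Model and general results

Let $A$ be the adjacency matrix of a simple undirected graph on $N$ vertices. As in Ref. [4], neuron $i$ obeys

$$
\begin{aligned}
dx_i&=\Big[F(x_i)-c\,y_i+J\sum_jA_{ij}G(x_j)+I(t)\Big]dt+\beta\,d\mathsf W_i,\\
dy_i&=(b\,x_i-d\,y_i+e)\,dt .
\end{aligned}\tag{1}
$$

Here $F(x)=kx(x-a)(1-x)$, $G(x)=1/(1+\exp[-(x-\theta)/\alpha])$, and the $\mathsf W_i$ are independent Wiener processes. We assume $k,\alpha>0$ and $b,c,J\neq0$. All neurons start from the same deterministic point of $\mathbb R^2$.

Fix $T>0$ and $I_0\ne0$. A *spike train* is an input with values in $\{0,I_0\}$ and finitely many switching times. The *mean response* is $\mu(t)=N^{-1}\sum_i\mathbb E\,x_i(t)$.

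We write $z=(x,y)\in\mathbb R^{2N}$, $z_0$ for the initial state, and $\epsilon=\beta^2$. The drift is $B_I=B+ID$, where $D=(\mathbf 1,0)$. The matrix $Q$ is the projection $(x,y)\mapsto(x,0)$.

**Definition.** A *closure of size $m$* consists, for each sufficiently small $\beta>0$, of a system

$$
\dot\xi=\Phi_\beta(t,\xi,I(t)),\qquad \xi(0)=\xi_\beta\in\mathbb R^m,\tag{2}
$$

and a readout $\psi_\beta(t,\xi)$. For each input value, $\Phi_\beta$ is continuous and locally Lipschitz in $\xi$ on an open domain. Solutions must exist on $[0,T]$ for every spike train. The closure has *order $n$* if

$$
\sup_I\ \sup_{t\le T}\ |\psi_\beta(t,\xi(t))-\mu(t)|=o(\beta^{2n})\qquad(\beta\to0).\tag{3}
$$

The least size of a closure of order $n\ge1$ is denoted by $N_{eq}(n)$.

The variables $\xi$ need not be moments. The closure may depend on the graph and on $\beta$ in any way.

Three linear spaces enter the answer.

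* $\mathcal E\subset\mathbb R^N$ is the smallest subspace that contains $\mathbf 1$ and is closed under entrywise products and multiplication by $A$. It consists of the vectors that are constant on the cells of the coarsest equitable partition of the graph. We write $q=\dim\mathcal E$ for the number of cells.
* $\mathcal A$ is the matrix algebra generated by $A$ and the matrices $\mathrm{diag}(u)$ with $u\in\mathcal E$.
* $\mathcal S$ is the space of symmetric $2N\times2N$ matrices whose four blocks lie in $\mathcal A$.

Let $\Pi$ be the orthogonal projection on $\mathcal E$, or on $\mathcal E^2\subset\mathbb R^{2N}$. The algebra $\mathcal A$ preserves $\mathcal E$ and is closed under transposition, so it commutes with $\Pi$.

**Theorem 1.** *For every graph,*

$$N_{eq}(1)=2q+\dim\mathcal S.\tag{4}$$

**Theorem 2.** *Let $n\ge1$, and let $M_n$ be the number of orbits of the automorphism group of the graph on the monomials in $z$ of degrees $1,\dots,n+1$.*

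*(a) For every graph, $N_{eq}(n)\le M_n\le\binom{2N+n+1}{n+1}-1$.*

*(b) If some connected component is a union of $q'$ cells, then*

$$N_{eq}(n)\ge\binom{2q'+n+1}{n+1}-1.\tag{5}$$

*For a connected graph this holds with $q'=q$.*

*(c) If the graph is complete, or is connected with $q=N$, then $N_{eq}(n)=M_n$.*

Section III uses only these two statements and can be read next.

### B. Equations of motion and upper bounds

Let $\kappa_j(t)$ be the $j$th cumulant tensor of $z(t)$, and assign to its entries the *weight* $j-1$. The following scaling is classical [6,7]. Appendix A proves the uniform version that we need.

**Lemma 1.** *For every $n\ge1$ and $j\le n+1$, uniformly over spike trains and $t\le T$,*

$$
\dot\kappa_j=\Psi_j^{(n)}(\kappa_1,\dots,\kappa_{n+1};I)+\delta_{j2}\,\epsilon Q+O(\epsilon^{n+1}).\tag{6}
$$

*Here $\Psi_j^{(n)}$ is a polynomial in $\kappa_2,\dots,\kappa_{n+1}$ with coefficients smooth in $\kappa_1$. It is equivariant under graph automorphisms. For $n=1$,*

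$$
\Psi^{(1)}_1=B_I(\kappa_1)+\tfrac12\nabla^2B(\kappa_1):\kappa_2,\qquad
\Psi^{(1)}_2=\nabla B(\kappa_1)\kappa_2+\kappa_2\nabla B(\kappa_1)^{\top}.
$$

*Moreover $\kappa_j=\epsilon^{j-1}[K_j+O(\epsilon)]$ uniformly, where the formal series $W(\eta)=\sum_{j\ge1}K_j[\eta,\dots,\eta]/j!$ in $\eta=(\eta_x,\eta_y)$ solves*

$$
\partial_tW=\eta\cdot B_I(\nabla W)+\tfrac12|\eta_x|^2,\qquad W|_{t=0}=z_0\cdot\eta.\tag{7}
$$

*Proof of Theorem 2(a).* Drop the remainder in Eq. (6). The true cumulants stay in a compact set and solve the resulting system up to a residual $O(\epsilon^{n+1})$. By Gronwall's inequality, its solution exists on $[0,T]$ for small $\epsilon$ and has error $O(\epsilon^{n+1})$. The solution stays among the automorphism-invariant symmetric tensors, which form a space of dimension $M_n$. ∎

*Proof of the upper bound in Theorem 1.* Consider

$$
\begin{aligned}
\dot\zeta&=B_I(\zeta)+\tfrac12\Pi\,[\nabla^2B(\zeta):\Sigma],&\zeta(0)&=z_0,\\
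\dot\Sigma&=\nabla B(\zeta)\Sigma+\Sigma\nabla B(\zeta)^{\top}+\epsilon Q,&\Sigma(0)&=0.
\end{aligned}\tag{8}
$$

If $\zeta\in\mathcal E^2$, then $B_I(\zeta)\in\mathcal E^2$ and the blocks of $\nabla B(\zeta)$ lie in $\mathcal A$. Hence Eq. (8) is a system on $\mathcal E^2\times\mathcal S$.

The noiseless solution $K_1$ lies in $\mathcal E^2$, so

$$(1-\Pi)\kappa_1=O(\epsilon).\tag{9}$$

Since $\Pi$ commutes with $\nabla B(\Pi\kappa_1)$, Taylor's formula gives $\Pi B_I(\kappa_1)=B_I(\Pi\kappa_1)+O(\epsilon^2)$. Together with $\kappa_2=O(\epsilon)$, this shows that $(\Pi\kappa_1,\kappa_2)$ solves Eq. (8) up to a residual $O(\epsilon^2)$. The average of the $x$ components of $\zeta$ is therefore $\mu+O(\epsilon^2)$. ∎

### C. Lower bounds

Let $\mathcal T$ be the smallest linear space of polynomial maps $\mathbb R^N\to\mathbb R^N$ that contains the constant $\mathbf 1$ and the identity, and is closed under entrywise products and multiplication by $A$. It contains the constants in $\mathcal E$ and the linear maps in $\mathcal A$. For $w\in\mathcal T$, put

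$$X_w=w(y)\cdot\partial_x=\sum_iw_i(y)\,\partial_{x_i}.$$

Let $\mathfrak g_0$ be the Lie algebra of vector fields generated by all $X_w$ and by $x\cdot\partial_y$. It is spanned by homogeneous polynomial fields.

Let $\Gamma$ be the group generated by the shears

$$(x,y)\mapsto(x+My,\,y),\qquad(x,y)\mapsto(x,\,y+Mx),\qquad M\in\mathcal A .$$

It is closed under transposition and contains $(x,y)\mapsto(y,-x)$. The generators of both shears belong to $\mathfrak g_0$, because

$$[x\cdot\partial_y,[x\cdot\partial_y,(My)\cdot\partial_x]]=-2(Mx)\cdot\partial_y .$$

By exponentiation, $\mathfrak g_0$ is invariant under conjugation by $\Gamma$. Likewise, a space of polynomials that is invariant under $\mathfrak g_0$ is invariant under $\Gamma$.

The central object is the space of polynomials

$$
\mathcal P=\mathrm{span}\{f\circ g:\ f(z)=z\cdot X(z),\ X\in\mathfrak g_0,\ g\in\Gamma\}.\tag{10}
$$

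The next three lemmas say that $\mathcal P$ is large, that it can be steered, and that it can be read out. They are proved in Appendices B and C.

**Lemma 2.** *The space $\mathcal P$ contains:*

*(a) $u\cdot z+z^{\top}Sz$ for all $u\in\mathcal E^2$ and $S\in\mathcal S$;*

*(b) in the setting of Theorem 2(b), every polynomial without constant term in the $2q'$ sums of $x$ and of $y$ over the cells of that component;*

*(c) for the complete graph, every polynomial without constant term that is invariant under permutations of the neurons.*

Let $\mathcal J$ be the space of polynomials on $\mathbb R^{2N}$ of degree at most $n+1$ without constant term. From now on $W$ denotes the truncation of the solution of Eq. (7) to $\mathcal J$.

**Lemma 3.** *Let $\pi:\mathcal J\to\mathbb R^r$ be linear, with $\pi(\mathcal P\cap\mathcal J)=\mathbb R^r$. There are $t_*\in(0,T)$ and spike trains $I_s$ on $[0,t_*]$, indexed by $s$ in a neighborhood of the closed unit ball of $\mathbb R^r$, such that the switching times are affine in $s$ and $s\mapsto\pi W(t_*;I_s)$ is injective.*

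**Lemma 4.** *Let $I_s$ be such a family, and suppose that a closure of order $n$ has size $m<r$. Then, along a sequence $\beta\to0$, there are unit vectors $s_\beta\to s_*$ such that*

$$
\mathbb E f\big(z(t_*;I_{s_\beta})\big)-\mathbb E f\big(z(t_*;I_{-s_\beta})\big)=o(\epsilon^n)\qquad\text{for every }f\in\mathcal P.\tag{11}
$$

*Proof of the lower bounds.* In each case we choose $\pi$ so that Lemma 2 gives the hypothesis of Lemma 3. We then show that Eq. (11) implies

$$\pi W(t_*;I_{s_*})=\pi W(t_*;I_{-s_*}).\tag{12}$$

This contradicts injectivity, so $N_{eq}(n)\ge r$.

*Theorem 1.* Take $n=1$. Let $\pi W$ be the orthogonal projection of $(K_1,K_2)$ on $\mathcal E^2\times\mathcal S$, so that $r=2q+\dim\mathcal S$. The linear functions in Eq. (11) show that the two values of $\Pi\kappa_1$ differ by $o(\epsilon)$. For $S\in\mathcal S$, Eq. (9) and $S\Pi=\Pi S$ give

$$\mathbb E\,z^{\top}Sz=\mathrm{tr}(S\kappa_2)+(\Pi\kappa_1)^{\top}S\,\Pi\kappa_1+O(\epsilon^2).$$

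Hence the two values of $\mathrm{tr}(S\kappa_2)$ also differ by $o(\epsilon)$. Divide this last difference by $\epsilon$ and let $\beta\to0$. Lemma 1 and continuity in $s$ give Eq. (12).

*Theorem 2(b).* Let $\pi W$ be the restriction of $W$ to the vectors of $\mathcal E^2$ supported on the component. Then $r$ is the right side of Eq. (5). By Eq. (11), the joint moments of the cell sums agree up to $o(\epsilon^n)$. Their cumulants are polynomials in these bounded moments, so they too agree up to $o(\epsilon^n)$. Dividing the cumulants of order $j\le n+1$ by $\epsilon^{j-1}$ gives Eq. (12).

*Theorem 2(c).* For a connected graph with $q=N$, parts (a) and (b) coincide. For the complete graph, let $\pi$ be the average over permutations of the neurons, so that $r=M_n$. The law of $z(t_*)$ is permutation invariant. Lemma 2(c) therefore extends Eq. (11) to all polynomials, and we conclude as in the preceding case. ∎

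## III. RESULTS FOR SPECIFIC COUPLINGS

### A. Regular couplings

The *ring* of even coordination number $Z$, with $2\le Z<N-1$, joins sites at circular distance at most $Z/2$.

**Corollary 1.**

*(i) A regular graph with $n_A$ distinct adjacency eigenvalues has $N_{eq}(1)=3n_A+2$.*

*(ii) A connected graph has $N_{eq}(1)\le13$ if and only if it is complete or strongly regular.*

*(iii) For global couplings with $N\ge n+1$, $N_{eq}(n)$ is the sum of the coefficients of $t,\dots,t^{n+1}$ in $\prod_{j\ge1}(1-t^j)^{-(j+1)}$. For $n=1,2,3$ this gives $8,\ 22,\ 55$.*

*(iv) For the ring,*

$$3(N-1)/Z+5\le N_{eq}(1)\le3\lfloor N/2\rfloor+5,\qquad N_{eq}(n)\le2\binom{2N+n}{n}.$$

*Proof.* (i) Here $q=1$, and $\mathcal A$ consists of the polynomials in $A$. Thus $\dim\mathcal S=3n_A$.

(ii) An irregular graph has $q\ge2$, and Eq. (5) gives $N_{eq}(1)\ge14$. For a regular graph the condition is $n_A\le3$. A connected regular graph satisfies it exactly when it is complete or strongly regular [14].

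(iii) An orbit of monomials is a multiset of nonconstant one-neuron monomials, and there are $j+1$ of these in degree $j$.

(iv) Reflection of the Fourier modes gives $n_A\le\lfloor N/2\rfloor+1$. Also, $n_A$ exceeds the diameter [14], which is at least $(N-1)/Z$. Finally, every rotation orbit of nonconstant monomials contains a multiple of $x_1$ or $y_1$. ∎

Thus the count of 8 in Ref. [3] is the least possible at first order. The count of 13 in Ref. [4] cannot give first order on any ring of diameter at least three, whatever the equations are.

### B. SW couplings

Almost all graphs on $N$ vertices are connected and have $q=N$ [15]. For them Theorem 2 gives

$$N_{eq}(n)=\binom{2N+n+1}{n+1}-1 .\tag{13}$$

At $n=1$ this is $N(2N+3)$, so the moment method [2] cannot be shortened by a single equation. A ring reaches the same order of magnitude after one rewiring.

**Corollary 2.** *Replace one edge $\{u,u'\}$ of the ring by a new edge $\{u,v\}$. Then $q\ge N/(2Z)$. Hence $N_{eq}(n)=\Theta(N^{n+1})$ for fixed $Z$ and $n$.*

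*Proof.* The graph remains connected, and $v$ is the only vertex of degree $Z+1$. Thus $\{v\}$ is a cell. Since $A^\ell\mathbf 1_{\{v\}}\in\mathcal E$ for all $\ell$, the distance to $v$ is constant on cells. Some vertex has circular distance at least $\lfloor N/4\rfloor$ from both $u$ and $v$. Therefore $q\ge1+2\lfloor N/4\rfloor/Z\ge N/(2Z)$, and Theorem 2 applies. ∎

For a finite concentration $p$ of random couplings we use an independent-edge version of the Watts–Strogatz model (compare Ref. [16]). Each ring edge is present with probability $1-p$, and each other pair is joined with probability $pZ/(N-1-Z)$. All these choices are independent. The mean degree is $Z$.

**Theorem 3.** *Fix an even $Z\ge2$, $p\in(0,1]$, $n\ge1$ and $\delta>0$. With probability tending to one as $N\to\infty$, this network satisfies*

$$N^{\,n+1-\delta}\le N_{eq}(n)\le\binom{2N+n+1}{n+1}-1.\tag{14}$$

Appendix D shows that some component is a union of $N^{1-o(1)}$ cells. Theorem 3 then follows from Theorem 2.

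In Ref. [4] the response is also averaged over coupling configurations. This cannot lower the first-order count.

**Corollary 3.** *Average $\mu$ over an ensemble of $N$-vertex graphs with rational probabilities. A first-order closure for the average has size at least $N_{eq}(1)$ of each graph of positive probability.*

*Proof.* The average is the mean response of a disjoint union of the graphs, with multiplicities proportional to their probabilities. Restriction to one copy maps the spaces $\mathcal E$ and $\mathcal S$ of the union onto those of the copy. Apply Theorem 1. ∎

## IV. CONCLUSION AND DISCUSSION

For the network (1) and the accuracy requirement (3), we have shown the following.

(1) At first order in the noise variance, the minimal closure has $2q+\dim\mathcal S$ variables, and Eq. (8) is such a closure.

(2) At every order, cumulant truncation reduced by symmetry is optimal for global couplings and for almost all graphs.

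(3) A ring needs $O(N^n)$ equations at order $n$. The exponent becomes $n+1$ after a single rewiring, and also, with high probability, at any fixed $p>0$ in the independent-edge model.

The lower bounds use only two properties of Eq. (2). The state at a given time depends continuously on the switching times, and together with the later input it determines the later output. The bounds therefore apply to any reduced model with these properties, including one fitted to data.

The limit in Eq. (3) is taken at fixed $N$, and accuracy is required for all spike trains. We have not estimated how large the error of a smaller closure must be. There is thus no conflict with the good numerical agreement found in Ref. [4], which concerns one spike and a finite tolerance. The minimal size at a fixed tolerance remains open, as does the exact value of $N_{eq}(n)$ for general graphs when $n\ge2$.

## APPENDIX A: WEAK-NOISE EXPANSIONS

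Since $F'$ is bounded above and $G'$ is bounded, the symmetric part of $\nabla B$ is bounded above. Solutions are therefore global. Itô's formula for even powers of the distance to the noiseless solution gives

$$\|z(t)-\kappa_1(t)\|_{L^m}=O(\epsilon^{1/2})\qquad\text{for every }m<\infty.\tag{A1}$$

In particular $\kappa_j=O(\epsilon^{j/2})$ for $j\ge2$. All estimates in this appendix are uniform over spike trains and $t\le T$.

**Proof of Lemma 1.** Itô's formula gives the following identity of formal series in $\eta$:

$$
\partial_t\log\mathbb E\,e^{\eta\cdot z}=\frac{\mathbb E[\eta\cdot B_I(z)\,e^{\eta\cdot z}]}{\mathbb E\,e^{\eta\cdot z}}+\frac\epsilon2|\eta_x|^2 .
$$

Thus an entry of $\dot\kappa_j-\delta_{j2}\epsilon Q$ is a sum of $j$ joint cumulants, each of one component of $B_I(z)$ and $j-1$ components of $z$.

Expand $B_I$ about $\kappa_1$ through degree $2n+1$. Its derivatives of order at least three are bounded, so by Eq. (A1) the remainder contributes $O(\epsilon^{n+1})$. The constant term contributes only for $j=1$.

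A term of degree $m\ge1$ contains a product of $m$ centered variables. By the Leonov–Shiryaev formula [17], its joint cumulant with the other $j-1$ variables is a sum of products of cumulants. The sum runs over the partitions of all $m+j-1$ variables in which every block contains at least one of the $m$ factors. Singleton blocks give zero. A partition with $\ell\le m$ blocks gives a monomial of weight

$$m+j-1-\ell\ \ge\ j-1.\tag{A2}$$

We claim that $\kappa_j=O(\epsilon^{\min(j-1,n)})$ for all $j\ge2$ and $n\ge1$. For $n=1$ this follows from Eq. (A1). Assume it for $n$. We must show that $\kappa_j=O(\epsilon^{n+1})$ when $j\ge n+2$. For $j\ge2n+2$ this is again Eq. (A1), and we proceed downward in $j$. The equation for $\kappa_j$ has three kinds of monomials.

* Those with two or more factors are $O(\epsilon^{n+1})$, by Eq. (A2) and the hypothesis for $n$.
* Those with one factor $\kappa_{j'}$, $j'>j$, are $O(\epsilon^{n+1})$ by the downward induction.
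* The rest are linear in $\kappa_j$, with bounded coefficients.

Since $\kappa_j(0)=0$, Gronwall's inequality proves the claim. Hence $\kappa_j=O(\epsilon^{j-1})$.

Let $\Psi_j^{(n)}$ be the sum of the monomials of weight at most $n$. This gives Eq. (6), and the construction is equivariant.

Equality holds in Eq. (A2) exactly when each block contains one of the $m$ factors. By the chain rule, these terms form the $j$th derivative of $\eta\cdot B_I(\nabla W)$ at $\eta=0$, with $\kappa$ in place of $K$. Divide the equation for $\kappa_j$ by $\epsilon^{j-1}$. Induction on $j$ and Gronwall's inequality give $\epsilon^{1-j}\kappa_j=K_j+O(\epsilon)$. ∎

**Expansion of expectations.** Let $U_{s,t}f$ be the composition of $f$ with the noiseless flow from time $s$ to time $t$. The variational equations and the bound on $\nabla B$ show that all derivatives of the flow grow at most polynomially. If $f$ and all its derivatives have polynomial growth, Itô's formula gives

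$$\mathbb Ef(z(t))=U_{0,t}f(z_0)+\frac\epsilon2\int_0^t\mathbb E\,(\Delta_xU_{s,t}f)(z(s))\,ds .$$

For a spike train $I$ on $[0,t]$, define the formal series of operators

$$
\mathcal U_I=\sum_{j\ge0}\Big(\frac\epsilon2\Big)^j\int_{0<t_1<\dots<t_j<t}U_{0,t_1}\Delta_xU_{t_1,t_2}\cdots\Delta_xU_{t_j,t}\;dt_1\cdots dt_j.\tag{A3}
$$

Iteration shows that, for polynomial $f$, the terms of $\mathcal U_If(z_0)$ through $\epsilon^n$ give $\mathbb Ef(z(t))$ with error $O(\epsilon^{n+1})$. We use three further properties.

* The operator for $I$ followed by $I'$ is $\mathcal U_I\mathcal U_{I'}$.
* For a constant input $u$ of duration $\tau$, the derivative at $\tau=0$ is $B_u\cdot\nabla+\frac\epsilon2\Delta_x$.
* Each coefficient of $\mathcal U_If(z)$ is a finite combination of derivatives of $f$ at the endpoint of the noiseless trajectory. The endpoint and the coefficients are real analytic in $z$ and in the durations of the constant pieces of $I$, including at duration zero.

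The first two follow directly from Eq. (A3). For the third, rescale $t_i=\tau t_i'$ on each constant piece and use the analyticity of $B$.

## APPENDIX B: THE LIE ALGEBRA

We give spaces of real-analytic functions the *jet topology*, which is pointwise convergence of all derivatives. We work in two Lie algebras, each containing the analytic vector fields.

* **Operators.** These are differential operators whose coefficients are analytic in $z$ and polynomial in $\epsilon$. A vector field $X$ is identified with $X\cdot\nabla$, and we put $\Lambda=\frac\epsilon2\Delta_x$.
* **Hamiltonians.** These are functions $H(z,\eta)$, analytic in $z$ and polynomial in $\eta$, with $H(z,0)=0$. The bracket is $[H,H']=\nabla_\eta H\cdot\nabla_zH'-\nabla_zH\cdot\nabla_\eta H'$. A vector field $X$ is identified with $\eta\cdot X(z)$, and we put $\Lambda=\frac12|\eta_x|^2$.

In both cases set

$$L=B+\Lambda,\qquad E=x\cdot\partial_x,\qquad V_\varphi=\sum_{i,j}A_{ij}\varphi(x_j)\,\partial_{x_i}.$$

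Then $[D,\Lambda]=0$, $[E,\Lambda]=-2\Lambda$ and $[D,V_\varphi]=V_{\varphi'}$. Powers and products of vectors below are entrywise.

**Lemma 5.** *In either setting, let $\mathfrak g$ be a Lie subalgebra with $D\in\mathfrak g$ and $[L,\mathfrak g]\subset\mathfrak g$. Suppose that $\{\varphi:V_\varphi\in\mathfrak g\}$ is closed in the jet topology. Then $\Lambda\in\mathfrak g$ and $\mathfrak g_0\subset\mathfrak g$.*

*Proof.* Since $F$ is cubic, $(\mathrm{ad}D)^jL=JV_{G^{(j)}}$ for $j\ge4$, and these elements lie in $\mathfrak g$.

The functions $G^{(j)}$, $j\ge4$, span a dense subspace. Indeed, a continuous functional has the form $\lambda(\varphi)=\sum_i(P_i(\partial)\varphi)(t_i)$, with finitely many distinct points $t_i$ and polynomials $P_i$. If it annihilates these functions, then the analytic function $t\mapsto\lambda(G^{(4)}(\cdot+t))$ vanishes identically. Its Fourier transform is that of the nonzero Schwartz function $G^{(4)}$, multiplied by $\sum_iP_i(\mathrm i\omega)e^{\mathrm i\omega t_i}$. This exponential polynomial must vanish on an interval, so all $P_i=0$.

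Hence $V_\varphi\in\mathfrak g$ for every analytic $\varphi$. The single-neuron part $L_0=L-JV_G$ therefore satisfies $[L_0,\mathfrak g]\subset\mathfrak g$. From

$$(\mathrm{ad}D)^2L_0=-6kE+2k(1+a)D$$

we get $E\in\mathfrak g$. Apart from a term commuting with $E$, the element $L_0$ is the sum of

$$\Lambda,\qquad-c\,y\cdot\partial_x,\qquad k(1+a)\,x^2\cdot\partial_x+b\,x\cdot\partial_y,\qquad-k\,x^3\cdot\partial_x .$$

These are eigenvectors of $\mathrm{ad}E$ with eigenvalues $-2,-1,1,2$. Since $(\mathrm{ad}E)^jL_0\in\mathfrak g$ for $j=1,\dots,4$, each of them lies in $\mathfrak g$. Also $[D,x^3\cdot\partial_x]=3x^2\cdot\partial_x$. Thus $\mathfrak g$ contains $\Lambda$, $y\cdot\partial_x$, $x^2\cdot\partial_x$ and $x\cdot\partial_y$.

Finally,

$$[X_{w'},[X_w,x^2\cdot\partial_x]]=2X_{ww'},\qquad[X_w,V_{\mathrm{id}}]=X_{Aw}.$$

Starting from $D$ and $y\cdot\partial_x$, we obtain $X_w\in\mathfrak g$ for all $w\in\mathcal T$. ∎

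The generation of polynomial fields from shears, used here and below, is in the spirit of Andersén–Lempert theory [18].

**Proof of Lemma 2.** (a) Constant and linear maps $w$ give $u\cdot x$ and $x^\top My$ in $\mathcal P$, for $u\in\mathcal E$ and $M\in\mathcal A$. The substitutions $x\mapsto x+y$ and $y\mapsto y+x$ then give $u\cdot y$, $y^\top My$ and $x^\top Mx$.

(b) Call the component $C$. Let $v$ be its normalized Perron eigenvector, extended by zero. The top eigenvalue on $C$ is simple, so $vv^\top$ is $\mathrm{diag}(\mathbf 1_C)$ times a polynomial in $A$. Hence $vv^\top\in\mathcal A$, and applying it to $\mathbf 1$ shows that $v\in\mathcal E$. Since $v>0$ on $C$, we get $\mathbf 1_\omega\mathbf 1_{\omega'}^\top\in\mathcal A$ for all cells $\omega,\omega'\subset C$.

The corresponding shears generate $SL(2q',\mathbb R)$ acting on the cell sums. For $j\ge0$, the map $w(y)=(\mathbf 1_\omega\cdot y)^j\mathbf 1_\omega$ lies in $\mathcal T$, so $(\mathbf 1_\omega\cdot x)(\mathbf 1_\omega\cdot y)^j\in\mathcal P$. The forms of degree $j+1$ are an irreducible representation of $SL(2q',\mathbb R)$. Hence all of them lie in $\mathcal P$.

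(c) Now $\Pi=\mathbf 1\mathbf 1^\top/N\in\mathcal A$. Write $(x_i,y_i)=\bar z+\tilde z_i$, where $\bar z=(\bar x,\bar y)$ is the population average. Then $D=\partial_{\bar x}$. The group $\Gamma$ contains one copy of $SL(2,\mathbb R)$ acting only on $\bar z$, and a second acting only on the $\tilde z_i$, in the same way on each.

Let $\mathcal C$ be the space of polynomials $f(\tilde z)$ such that $f\bar y^m\partial_{\bar x}\in\mathfrak g_0$ for all $m\ge0$. By the definition of $\mathcal T$, it contains $1$ and $\sum_i\tilde y_i^{\,j}$. It is invariant under the second $SL(2,\mathbb R)$, so it contains all power sums $\sum_i\tilde x_i^{\,j}\tilde y_i^{\,l}$. It is also closed under products, because $\bar x\partial_{\bar y}\in\mathfrak g_0$ and

$$\big[[g\bar y\partial_{\bar x},\bar x\partial_{\bar y}],\,f\bar y^m\partial_{\bar x}\big]=(m+1)fg\,\bar y^m\partial_{\bar x}\qquad(f,g\in\mathcal C).$$

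Power sums generate the permutation-invariant polynomials [19], so $\mathcal C$ contains every invariant $f(\tilde z)$.

For such $f$ we get $f\bar x\bar y^m\in\mathcal P$. Applying the first $SL(2,\mathbb R)$, we find that $\mathcal P$ contains every invariant polynomial that vanishes on $\{\bar z=0\}$.

Conjugation by the first $SL(2,\mathbb R)$ also gives $f\partial_{\bar y}\in\mathfrak g_0$. Hence $\mathfrak g_0$ contains

$$X=[f\partial_{\bar y},\ \bar y\,\tilde y^{\,j}\cdot\partial_x]=f\,\tilde y^{\,j}\cdot\partial_x-\bar y\,(\tilde y^{\,j}\cdot\partial_xf)\,\partial_{\bar y}.$$

The invariant polynomial $z\cdot X(z)$ agrees with $f\sum_i\tilde x_i\tilde y_i^{\,j}$ on $\{\bar z=0\}$. The latter therefore lies in $\mathcal P$. Since $f$ is arbitrary, the second $SL(2,\mathbb R)$ gives the product of any invariant $f(\tilde z)$ with any power sum of positive degree. These products span the invariant polynomials in $\tilde z$ without constant term, which completes the proof. ∎

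## APPENDIX C: STEERING AND READOUT

**Proof of Lemma 3.** We use two standard theorems on families of analytic vector fields [20]. By Nagano's theorem, the orbit of a point is an immersed submanifold whose tangent spaces are the values of the generated Lie algebra. By Krener's theorem, within this orbit the point lies in the closure of the interior of its forward reachable set.

A Hamiltonian $H$ defines an analytic vector field on $\mathcal J$ by

$$\hat H(W)=H(\nabla W(\eta),\eta),\quad\text{truncated at degree }n+1.$$

Since $H(z,0)=0$, higher-degree terms of $W$ would not affect this expression. In the commutator of $\hat H$ and $\hat H'$, the terms containing $\nabla^2W$ cancel by symmetry. What remains is the field of $[H,H']$, so $H\mapsto\hat H$ is a Lie homomorphism. Equation (7) reads $\dot W=\hat L(W)+I\hat D(W)$. At the initial point $W_0=z_0\cdot\eta$, the value $\hat H(W_0)$ is the truncation of $H(z_0,\eta)$.

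Let $\mathfrak i$ be the smallest Lie algebra of Hamiltonians that contains $D$ and is invariant under $\mathrm{ad}L$. Let $\mathfrak g$ be its closure in the jet topology, taken coefficientwise in $\eta$. The bracket is continuous, so Lemma 5 applies to $\mathfrak g$.

For a linear field with matrix $M$ we have $[\eta\cdot Mz,f(\eta)]=-(M^\top\eta)\cdot\nabla f$. Since $\Gamma$ is closed under transposition, the elements of $\mathfrak g$ that depend only on $\eta$ form a $\Gamma$-invariant space. This space contains $\frac12|\eta_x|^2$, and hence $\frac12|\eta|^2$. If $X\in\mathfrak g_0$ is homogeneous of degree $j$, then

$$\big(\mathrm{ad}\,\tfrac12|\eta|^2\big)^j\big(\eta\cdot X(z)\big)=(\eta\cdot\nabla_z)^j\big(\eta\cdot X(z)\big)=j!\;\eta\cdot X(\eta).$$

Therefore $\mathfrak g$ contains $f(\eta)$ for every $f\in\mathcal P$.

The map $H\mapsto\hat H(W_0)$ is continuous and has finite-dimensional range. So $\mathfrak i$ and $\mathfrak g$ have the same image, and this image contains $\mathcal P\cap\mathcal J$.

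Add time as a coordinate, and consider the fields $(1,\hat L)$ and $(1,\hat L+I_0\hat D)$ on $\mathbb R\times\mathcal J$. Their Lie algebra contains $(0,\hat H)$ for all $H\in\mathfrak i$. By Nagano's theorem, $(t,W)\mapsto(t,\pi W)$ is a submersion on their orbit near $(0,W_0)$. By Krener's theorem, the reachable values of $(t,\pi W)$ with $t<T$ have nonempty interior. Hence, for some $t_*\in(0,T)$, the values $\pi W(t_*;I)$ contain an open subset of $\mathbb R^r$.

The spike trains on $[0,t_*]$ are parametrized by countably many open simplices of switching times, and $\pi W(t_*;I)$ is smooth on each. By Sard's theorem it has rank $r$ at some point. Restrict it to a small $r$-dimensional affine ball through that point on which it is injective, and rescale the ball. ∎

**Proof of Lemma 4.** The state $\xi(t_*;I_s)\in\mathbb R^m$ is continuous in $s$, and $m<r$. By the Borsuk–Ulam theorem, for each small $\beta$ there is a unit vector $s_\beta$ with

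$$\xi(t_*;I_{s_\beta})=\xi(t_*;I_{-s_\beta}).$$

This use of the theorem comes from the theory of nonlinear widths [21]. Pass to a sequence along which $s_\beta\to s_*$. By Eq. (3), the two mean responses differ by $o(\epsilon^n)$ after any common continuation.

We cannot differentiate this estimate directly in the switching times. We use instead an ideal of analytic germs, as in the method of Bautin ideals [22].

Let $\mathfrak R$ be the ring of real-analytic germs in $(s,\epsilon)$ at $(s_*,0)$, modulo $\epsilon^{n+1}$. It is a Noetherian local ring, with maximal ideal $\mathfrak m$. Let $f$ be analytic in $z$ and polynomial in $\epsilon$, and let $I'$ be a spike train of duration less than $T-t_*$, possibly zero. Define

$$\rho(f,I')=\mathcal U_{I_s}\mathcal U_{I'}f(z_0)-\mathcal U_{I_{-s}}\mathcal U_{I'}f(z_0)\ \in\mathfrak R .$$

Put $h=N^{-1}\sum_ix_i$, and let $\mathfrak I$ be the ideal generated by all $\rho(h,I')$. By Appendix A, each generator is $o(\epsilon^n)$ along $(s_\beta,\beta^2)$. Every element of $\mathfrak I$ is a finite combination of generators, so it has the same property.

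By Krull's intersection theorem, $\mathfrak I=\bigcap_j(\mathfrak I+\mathfrak m^j)$. Each $\mathfrak R/\mathfrak m^j$ is finite dimensional. Thus $\mathfrak I$ is closed in $\mathfrak R$ under convergence of Taylor coefficients.

Now let

$$\mathcal N=\{f:\ \rho(f,I')\in\mathfrak I\text{ for all }I'\}.$$

This space contains $h$. It is closed in the jet topology, since each Taylor coefficient of $\rho(f,I')$ depends on finitely many derivatives of $f$ at two points.

Take $f\in\mathcal N$, and extend $I'$ by a constant input $u\in\{0,I_0\}$ for a short time $\tau$. The resulting germ lies in $\mathfrak I$ for all small $\tau\ge0$. Because $\mathfrak I$ is closed, so does its derivative at $\tau=0$, which is $\rho((L+uD)f,I')$. Hence $L$ and $D$ preserve $\mathcal N$.

The operators preserving $\mathcal N$ therefore satisfy the hypotheses of Lemma 5, and $\mathcal N$ is invariant under $\mathfrak g_0$. The polynomials in $\mathcal N$ then form a $\Gamma$-invariant space. It contains $X_{y^2}h=|y|^2/N$, hence $|z|^2$, and hence

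$$X\big(\tfrac12|z|^2\big)=z\cdot X(z)\qquad(X\in\mathfrak g_0).$$

Thus $\mathcal P\subset\mathcal N$. Taking $I'$ of duration zero gives Eq. (11). ∎

## APPENDIX D: CELLS OF THE SW NETWORK

We show that for each fixed $\delta\in(0,1)$, with high probability (w.h.p.), some component is a union of at least $N^{1-\delta-o(1)}$ cells. Distinguishing vertices by exposing their neighborhoods is a standard method in canonical labeling of random graphs [23]. The positive constants $c_i$ below depend only on $Z$ and $p$.

Let $R=\lceil(\log N)^{2/3}\rceil$, and let $\mathcal B_\ell(u)$ be the ball of radius $\ell$ about $u$ in the graph. A binomial tail bound shows that w.h.p. all degrees are at most $\log N$. On this event, every ball of radius $2R$ has $N^{o(1)}$ vertices.

**Step 1: one component has many vertices with large balls.** Choose $\ell_0$ with $0.9\,Z[1-(1-p)^{\ell_0}]>1$. We grow a tree in which each individual $v$ reserves the arc $\{v,\dots,v+\ell_0-1\}$ of the ring.

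To find the children of $v$, first reveal the nearest-neighbor edges within its arc. The vertices connected to $v$ by these edges, including $v$, have mean number $[1-(1-p)^{\ell_0}]/p$. From each of them, test $\lfloor0.9N\rfloor$ distinct non-ring pairs, one at a time. Always choose an endpoint whose arc is disjoint from all arcs reserved so far. If the edge is present, the endpoint becomes a child and reserves its arc.

No pair is tested twice. For large $N$, the procedure can continue while there are at most $N/(40\ell_0)$ individuals. Up to that limit it is a Galton–Watson process with bounded variance, whose mean $\lambda$ converges to a number greater than one. Children lie within distance $\ell_0$ of their parents. By the second-moment method, each generation $g$ has at least $\lambda^g/2$ members with probability at least $c_1$.

Take

$$g=\lceil(1-\delta/2)\log N/\log\lambda\rceil,\qquad g'=\lfloor R/\ell_0\rfloor .$$

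Choose $c_2$ so that $\lambda^{g'}/2\ge e^{c_2R}$ for large $N$, and call $u$ *expanding* if $|\mathcal B_R(u)|\ge e^{c_2R}$. Each member of generation $g$ independently has at least $\lambda^{g'}/2$ descendants $g'$ generations later with probability at least $c_1$. If it does, it is expanding. A tree grown for $g+g'$ generations therefore contains at least $N^{1-\delta}$ expanding vertices with probability at least $c_1/2$.

Grow $\lceil\log N\rceil$ such trees in succession, from roots whose arcs are still free. Their expected total size is $O(\lambda^{g+g'}\log N)=o(N)$. So w.h.p. the limit is never reached and one tree succeeds. Hence w.h.p. some component contains at least $N^{1-\delta}$ expanding vertices.

**Step 2: expanding vertices lie in small cells.** Fix $u\ne v$. Let $\mathcal F_\ell$ record the status of all pairs with an endpoint in $\mathcal B_{\ell-1}(u)\cup\mathcal B_\ell(v)$, where $\mathcal B_{-1}=\emptyset$. It determines $\mathcal B_\ell(u)$, the entries $(A^\ell)_{ui}$, and $(A^{\ell+1}\mathbf 1)_v$. Given $\mathcal F_\ell$, the other pairs remain independent with their original probabilities.

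Put $\sigma_\ell=\max(1,|\mathcal B_\ell(u)\setminus\mathcal B_{\ell-1}(u)|)$. Let $\Omega_\ell$ be the event that $\mathcal B_\ell(u)$ and $\mathcal B_\ell(v)$ are disjoint, that they have at most $N/4$ vertices in total, and that

$$(A^{\ell+1}\mathbf 1)_u=(A^{\ell+1}\mathbf 1)_v .$$

The first two conditions are determined by $\mathcal F_\ell$, and $\Omega_\ell$ is determined by $\mathcal F_{\ell+1}$.

Suppose that the first two conditions hold. For each $i$ at distance exactly $\ell$ from $u$, let $Y_i$ count its non-ring edges to vertices outside both balls. Given $\mathcal F_\ell$, the $Y_i$ are independent binomial variables with means bounded away from $0$ and $\infty$. Their atoms thus have mass at most $1-c_3$. Conditionally on all other pairs,

$$(A^{\ell+1}\mathbf 1)_u=\text{const}+\sum_i(A^\ell)_{ui}\,Y_i ,$$

with positive coefficients.

The Kolmogorov–Rogozin inequality [24] bounds every atom of a sum of $\sigma$ independent variables, each with atoms at most $1-c_3$, by $c_4\sigma^{-1/2}$. We take $c_4\ge1$. Then $\mathbb P(\Omega_\ell\mid\mathcal F_\ell)\le c_4\sigma_\ell^{-1/2}$, and successive conditioning gives

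$$
\mathbb E\prod_{\ell=0}^R\mathbf 1_{\Omega_\ell}\,\frac{\sigma_\ell^{1/2}}{c_4}\le1.\tag{D1}
$$

Now suppose that all degrees are at most $\log N$, that $u$ is expanding, and that $v$ lies in the cell of $u$ at distance greater than $2R$. Since $A^{\ell+1}\mathbf 1\in\mathcal E$, all the events $\Omega_0,\dots,\Omega_R$ occur. Some $\sigma_\ell$ is at least $e^{c_2R}/(R+1)$, and $\sigma_{\ell-j}\ge\sigma_\ell/(\log N)^j$ for $0\le j\le\ell$. As $\sigma_0=1$, it follows that

$$\sum_{\ell\le R}\log\sigma_\ell\ge c_5\,\frac{R^2}{\log\log N}.$$

The right side is of larger order than $\log N$, so the product in Eq. (D1) exceeds $N^3$ for large $N$. By Markov's inequality and a union bound over $u,v$, w.h.p. no such pair exists.

Thus w.h.p. the cell of every expanding vertex lies within distance $2R$ of it and has $N^{o(1)}$ elements. The component from Step 1 then contains a whole cell $\omega$. This component is the support of $\sum_{\ell\le N}A^\ell\mathbf 1_\omega\in\mathcal E$, so it is a union of cells. Its expanding vertices occupy at least $N^{1-\delta-o(1)}$ of them. Since $\delta$ is arbitrary, Theorem 2 gives Theorem 3. ∎
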